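# Limits of the Theory of Interior Peaks: The Optimal Peak Position Can Reverse Exponentially Often

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A designer orders $n$ activities for a customer who acclimates at rate $\alpha$, forgets at rate $\omega\ne\alpha$, and forgets the best (peak) activity at a slower rate $\omega_n$. We ask how intricately the optimal position of the peak can depend on $\omega_n$. ***Academic/practical relevance:*** Li, Dai, and Qi (2022) show that the peak may belong in the interior of the package. Their experiments suggest that this happens on one middle range of $\omega_n$, and that the peak turns around at most once as $\omega_n$ grows. ***Methodology:*** We construct packages that encode subset sums and bound the number of optimal schedules. ***Results:*** For every $\alpha\ne\omega$, the rates that call for an interior peak can form $2^{\Theta(n)}$ separate intervals, with the peak jumping across a fixed fraction of the package each time. These intervals lie close to $\omega$, and if $\alpha>3.5\omega$ the construction may use one activity of negative utility. With equal durations, the peak reverses direction fewer than $n^3$ times, and it can do so $\Omega(\sqrt n)$ times if $\alpha<\omega<\sqrt e\,\alpha$. With arbitrary durations, deciding whether an interior peak is optimal is NP-hard for every fixed rational choice of the rates. ***Managerial implications:*** The middle-range rule is valid for short packages with nonnegative utilities. In general, a placement that is optimal at two estimates of $\omega_n$ need not be optimal between them.

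**Keywords:** service design • memory decay • acclimation • comparative statics • computational complexity

> A whole is that which has a beginning, a middle, and an end.
>
> Aristotle, *Poetics*

## 1. Introduction

A band can open with its biggest hit, close with it, or play it in between. Service operations research has tied this choice to how customers adapt and forget. Das Gupta et al. (2016) show that the best activity belongs at one end when all activities are forgotten at the same rate. Li et al. (2022) show that it can belong in the interior when it is forgotten more slowly than the rest.

To use this theory, a designer needs to know how memorable the peak must be. Drawing on numerical experiments, Li et al. (2022) offer two guidelines. Interior peaks arise when the peak's decay rate is "neither too high nor too low." As that rate grows, the peak may move later and then earlier. They prove a sufficient condition for three activities and call a general optimality condition a "herculean task."

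We determine how far these guidelines extend. A middle-range rule holds for every comparison of two schedules. It also holds for the optimal schedule of a short package with nonnegative utilities. In general it fails badly. For any $\alpha\neq\omega$, the set of rates that call for an interior peak can follow any prescribed finite pattern, and the peak can travel between an endpoint and the interior exponentially many times. All of this occurs arbitrarily close to the model of Das Gupta et al. (2016), in which interior peaks never occur. The construction uses unequal durations and, only when $\alpha>3.5\omega$, possibly one activity that falls below the customer's initial reference level.

Equal durations limit the oscillation but do not remove it. For the acclimation and decay rates at which Li et al. (2022) illustrate a single reversal, we obtain an unbounded number of them. We also show that, with arbitrary durations, no efficiently checkable condition characterizes interior peaks unless P = NP. None of this contradicts a formal result of Li et al. (2022). It shows that their Lemma 1 and Proposition 3 cannot be sharpened into general rules of the kind their experiments suggest.

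### 1.1. Literature

Dixon and Verma (2013) give empirical evidence on peak placement, and Roels (2019) reviews the analytical literature. Deshmane, Martínez-de-Albéniz, and Roels obtain interior peaks from a different mechanism, affect assimilation. The closest work is Li et al. (2022), whose model we keep. Our exchange argument is the U-shape argument of Das Gupta et al. (2016), and our upper bounds rest on structure like the UI and IU shapes of Li et al. (2022).

Exponentially many breakpoints are familiar in parametric optimization (Carstensen 1983), as is the hardness of splitting jobs between the arms of a V-shaped schedule (Kubiak 1993). Many breakpoints alone would not establish our result, because the schedule can change often while the peak stays put. We need two substantially different placements of the peak to keep overtaking each other. We know of no earlier example with repeated reversals in this model.

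## 2. Model

Activity $i\in\{1,\dots,n\}$ has utility $u_i$ and duration $\tau_i>0$. Utilities are measured from the customer's initial reference level. The peak is activity $n$, with $u_n>\max\{0,u_1,\dots,u_{n-1}\}$. Write $\tau=\tau_n$, $T=\sum_i\tau_i$, and $x=\omega_n\in(0,\omega)$. Throughout, $\alpha,\omega>0$ and $\gamma=\omega-\alpha\ne0$.

The *lag* of a moment is the time remaining in the package, and the lag of an activity is that of its end. A schedule $\pi$ determines the utility $u(t)$ at each lag $t$. The reference level at lag $t$ is $b(t)=\alpha\int_t^Tu(r)e^{-\alpha(r-t)}dr$. The designer maximizes remembered utility
$$S(\pi;x)=\int_0^T\big(u(t)-b(t)\big)e^{-\omega(t)t}\,dt,$$
where $\omega(t)=x$ during the peak and $\omega(t)=\omega$ elsewhere.

Let $K(t)=(e^{-\alpha t}-e^{-\omega t})/\gamma$ and $T_0=\ln(\omega/\alpha)/\gamma$. Let $s$ be the lag of the peak, and call $c=u_n-b(s+\tau)>0$ its *contrast*. At lag $s+r$ within the peak, $u-b=ce^{-\alpha(\tau-r)}$. Exchanging the order of integration gives
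$$S(\pi;x)=S_0(\pi)+cB(s),\qquad S_0(\pi)=\int_0^Tu(t)K'(t)\,dt,\tag{1}$$
where
$$B(s)=\int_0^\tau e^{-\alpha(\tau-r)}\big(e^{-x(s+r)}-e^{-\omega(s+r)}\big)dr.$$
Here $S_0$ is the value under homogeneous decay, and $cB(s)$ is the gain from the peak's greater memorability.

**Definition 1.** The *opening set* $\mathcal F$ consists of the rates $x$ at which some optimal schedule starts with the peak. The *finale set* $\mathcal L$ consists of those at which some optimal schedule ends with it. The *interior set* is $\mathcal I=(0,\omega)\setminus(\mathcal F\cup\mathcal L)$.

## 3. Memory Decay Rates That Call for an Interior Peak

Is $\mathcal I$ an interval? We begin with a reason to expect so. All proofs are in the appendix.

**Lemma 1.** *If the peak is later in $\pi$ than in $\pi'$, then $S(\pi;x)-S(\pi';x)$ first strictly increases and then strictly decreases in $x$, where either phase may be absent. If the peak has the same lag in both, the difference is strictly monotone or constant.*

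A later peak thus beats an earlier one on a single range of rates. For short packages, the optimal schedule behaves in the same way.

**Proposition 1.** *Suppose all utilities are nonnegative and $(\alpha+\omega)T\le1$. Then $\mathcal F$ is an initial segment of $(0,\omega)$, $\mathcal L$ is a final segment, and $\mathcal I$ is an interval. Any of them may be empty.*

Our main result shows that, without this restriction, $\mathcal I$ can reproduce the subset sums of any list of integers.

**Proposition 2.** *Fix $\alpha\ne\omega$. There are constants $\rho,\Delta>0$ with the following property. Let $a_1,\dots,a_k$ be positive integers with total $A$ and set of subset sums $\Sigma$. For every sufficiently small $h>0$, some package of at most $k+7$ activities satisfies the following at each rate $x=\omega-\rho hj$, $j=1,\dots,A$.*

i. *If $\alpha<\omega$, every optimal schedule ends with the peak when $j\in\Sigma$ and has an interior peak when $j\notin\Sigma$.*

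ii. *If $\alpha>\omega$, every optimal schedule has an interior peak when $j\in\Sigma$ and starts with the peak when $j\notin\Sigma$.*

*Each of these interior peaks has at least a fraction $\Delta$ of the package on either side. All utilities are positive if $\alpha\le3.5\omega$, and all but at most one are positive otherwise.*

The intuition is a contest between two designs. We tune them so that their values nearly agree, as do their first and second derivatives in $x$. One design contains a low point whose ideal timing drifts with $x$. It follows this drift by moving short activities, of durations $ha_i$, across the low point. It wins when some subset of them produces the ideal timing and loses otherwise.

**Corollary 1.** *Fix $\alpha\ne\omega$. For every $P\subseteq\{1,\dots,m\}$, there are equally spaced rates $x_1<\dots<x_m$ and a package of at most $m+8$ activities, with utilities as in Proposition 2, such that $x_i\in\mathcal I$ if and only if $i\in P$.*

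## 4. Implications for the Position of the Peak

We say the peak *reverses $N$ times* if there are rates $x_0<\dots<x_{N+1}$ along which its lag alternately rises and falls, whichever optimal schedules are chosen. Section 4.1 counts reversals for arbitrary durations, and Section 4.2 does so for equal durations.

### 4.1. Arbitrary Durations

**Proposition 3.** *Fix $\alpha\ne\omega$ and $n\ge9$.*

i. *Some package of at most $n$ activities, with utilities as in Proposition 2, has at least $2^{n-6}-4$ reversals, and its interior set has at least $2^{n-7}-1$ connected components. If $\alpha<\omega$, so does its finale set.*

ii. *Every package of $n$ activities has fewer than $3^n$ reversals. Its interior set has fewer than $3^n$ components, and its finale set has at most $2^{n-2}$.*

iii. *Suppose $\pi_i$ is optimal at $x_i$, where $x_0<\dots<x_N$, and keeping $\pi_{i-1}$ at $x_i$ loses at least $\delta>0$ for every $i\ge1$. Then $\delta\le U\omega\tau T/N^2$, where $U=u_n-\min\{0,u_1,\dots,u_n\}$.*

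For $\alpha<\omega$, the largest number of separate ranges on which the designer should save the best for last is therefore $\Theta(2^n)$. Part (iii) limits what is at stake. The jumps in position can stay large as they multiply, but the gains from making them cannot all stay large.

### 4.2. Equal Durations

One might attribute these reversals entirely to finely graded durations. The next result uses a different mechanism.

**Proposition 4.** *If all $n$ activities have the same duration, the peak reverses fewer than $n^3$ times. If $\alpha<\omega<\sqrt e\,\alpha$, there is a length $T$ such that, for all large $n$, some package of $n$ activities with positive utilities and durations $T/n$ has $\Omega(\sqrt n)$ reversals. Each move covers a fraction of the package that is bounded away from zero.*

In this construction, low activities occupy a valley, and the peak sits on one of its two rims. The valley widens as the peak becomes less memorable. Because slots are discrete, the rims retreat in turns, and the peak repeatedly crosses to the better one. The condition on the rates covers both scenarios in Figure 5 of Li et al. (2022), where $\omega/\alpha=4/3$.

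## 5. Implications for Optimality Conditions

The examples above vary $x$ near $\omega$. A designer who knows all three rates might still hope for a simple test of whether the peak belongs in the interior.

**Proposition 5.** *Fix any positive rational rates with $\alpha\ne\omega$ and $\omega_n<\omega$. Given positive rational utilities and durations, it is NP-hard to decide whether an interior-peak schedule is optimal.*

Under homogeneous decay the answer is always no. Any fixed amount of heterogeneity makes the question hard. In our reduction, the nonpeak activities encode a Subset Sum instance, and the position of the peak reveals its answer. We establish hardness in the ordinary sense only. With equal durations, one sort for each position of the peak solves the problem (Li et al. 2022, Corollary 1).

## 6. Conclusions

Heterogeneous memory decay explains why interior peaks exist, but it does not confine them to one range of memorability. That rule holds for pairs of schedules and for short packages with nonnegative utilities. In general, interior peaks can appear and disappear exponentially often, and recognizing them is NP-hard.

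Several questions remain. The exponential growth rate of the number of reversals lies between 2 and 3. For equal durations, our bounds leave a polynomial gap, and we do not know whether the interior set can have many components. We also do not know whether Proposition 2 holds with positive utilities for all $\alpha>3.5\omega$.

## Appendix. Proofs

### A.1. Preliminaries

Write $\varepsilon=\omega-x$. Some constructions let other activities share the peak's utility. Each concerns finitely many schedules and rates, so lowering those utilities slightly creates no new optimal schedule and makes the peak strictly highest. When $u_n=1$,
$$c=e^{-\alpha(T-s-\tau)}+\alpha\int_{s+\tau}^T(1-u(t))e^{-\alpha(t-s-\tau)}dt.\tag{2}$$

**Low points.** The function
$$e^{\alpha t}K''(t)=-(\alpha+\omega)+\omega^2\int_0^te^{-\gamma r}dr\tag{3}$$
has positive derivative and vanishes at $2T_0$. Hence $K'$ strictly decreases up to $2T_0$ and strictly increases afterward.

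Lowering utility by one on $[t,t+z]$ adds $N_z(t)=K(t)-K(t+z)$ to $S_0$. By (3), $e^{\alpha t}N_z'(t)$ has negative derivative. Thus $N_z$ is strictly unimodal, with a maximizer $t_z$ at which $\kappa_z=-N_z''(t_z)>0$. Solving $K'(t_z)=K'(t_z+z)$ gives
$$t_z+\frac z2=\frac1\gamma\ln\frac{\omega\sinh(\omega z/2)}{\alpha\sinh(\alpha z/2)}.$$
This equals $2T_0+O(z^2)$ as $z\to0$, and $t_z\to T_0$ as $z\to\infty$. The derivative of $y\coth y$ lies in $(0,1)$ for $y>0$, so
$$-\tfrac12<\frac{dt_z}{dz}<0,\qquad T_0<t_z<2T_0<t_z+z.\tag{4}$$

**Exchanges.** Consider an objective $\int u\phi$ and a run $X$ of activities with common utility $u_X$ and total length $p$. Put $\Phi(t)=\int_t^{t+p}\phi$. If swapping $X$ with an adjacent activity $i$ changes the lag of $X$ from $t$ to $t'$, the objective changes by
$$(u_X-u_i)\big(\Phi(t')-\Phi(t)\big).\tag{5}$$

**Lemma 2.** *If $e^{\alpha t}\phi'(t)$ is strictly increasing, every order maximizing $\int u\phi$ is U-shaped: utilities weakly fall and then weakly rise.*

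*Proof.* Otherwise some run $X$ has two strictly lower neighbors. The function $e^{\alpha t}\Phi'(t)$ is strictly increasing, so $\Phi$ is strictly quasiconvex. By (5), one of the two swaps is a strict improvement. ∎

**The memory term.** Define $B_i(s)=\int_0^\tau(s+r)^ie^{-\alpha(\tau-r)-x(s+r)}dr$. Then $\partial_xB=-B_1$ and $\partial_xB_1=-B_2$. Let $R$ have density proportional to $e^{-(x-\alpha)r}$ on $[0,\tau]$, with mean $\mu$ and variance $v$. Then
$$B_1(s)=B_0(0)e^{-xs}(s+\mu),\qquad q(s):=\frac{B_2(s)}{B_1(s)}=s+\mu+\frac v{s+\mu}.\tag{6}$$
For $0<r<\tau$, the law of $R-r$ given $R>r$ is that of $R$ given $R<\tau-r$, whose mean is below $\mu$. Therefore
$$ER^2=2\int_0^\tau E(R-r)^+dr<2\mu\int_0^\tau\Pr(R>r)\,dr=2\mu^2.$$
Hence $v<\mu^2$, and $q$ is strictly increasing on $s\ge0$.

### A.2. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* The derivative of the difference is $c'B_1(s')-cB_1(s)$. The ratio of these two positive terms has logarithmic derivative $q(s)-q(s')$ in $x$. This is negative if $s<s'$ and zero if $s=s'$. ∎

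*Proposition 1.* Since $x(s+\mu)<\omega T<1$, the function $B_1$ increases over all feasible lags. A schedule that starts with the peak has the largest $s$. Because utilities are nonnegative, it also has the largest $c$. Its advantage over any other schedule is therefore nonincreasing in $x$, so $\mathcal F$ is an initial segment.

The increasing order has $s=0$ and the smallest $c$. Indeed, moving the post-peak activities to the start and then sorting can only raise the reference level before the peak. The advantage of this order is thus nondecreasing in $x$. It remains to show that it is always the best schedule ending with the peak.

By (1), the weight on utility before the peak is
$$\phi(t)=K'(t)-\alpha B(s)e^{-\alpha(t-s-\tau)}.\tag{7}$$
Rescale time so that $\alpha+\omega=1$ and $T\le1$. Then $e^{\alpha\tau}B(0)\le\omega e^\alpha$. For $s=0$, (3) gives
$$e^{\alpha t}\phi'(t)\le-1+\omega e^\alpha(\omega+\alpha^2)<0,$$
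because $(1-\alpha)e^\alpha<1$. So $\phi$ decreases with the lag, and the increasing order is best by (5). ∎

### A.3. Proof of Proposition 2

Here $\mu,B_1,B_2,q$ are evaluated at $x=\omega$, so $B=\varepsilon B_1+\varepsilon^2B_2/2+O(\varepsilon^3)$. The $a_i$ are fixed, $h\to0$, and $0<\varepsilon=O(h)$. Each package has $k$ *short* activities of durations $ha_i$ and a few *main* activities. For small $h$, an optimal schedule must put the main activities in an order that maximizes $S_0$ at $h=0$.

In both cases we reduce the candidates for optimality to one schedule $\bar\pi$ and a family $\pi_\sigma$, $\sigma\in\Sigma$, up to rearrangements that preserve the utility profile and the peak's lag. We arrange that
$$S(\pi_\sigma)-S(\bar\pi)=\frac{\kappa h^2}8-\frac{\kappa h^2\sigma^2}2+g\varepsilon h\sigma-\frac{g^2\varepsilon^2}{2\kappa}+O(h^3),\tag{8}$$
where $\kappa,g>0$ depend only on $\alpha$ and $\omega$. Put $\rho=\kappa/g$. At $\varepsilon=\rho hj$, (8) becomes
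$$\frac{\kappa h^2}2\Big[\frac14-(\sigma-j)^2\Big]+O(h^3).$$
The family therefore wins strictly if $j\in\Sigma$ and loses strictly otherwise. The main durations at $h=0$ depend only on $\alpha$ and $\omega$, which gives $\Delta$.

#### Case (i): $\alpha<\omega$

**Durations.** Here $\mu=1/\gamma-\tau/(e^{\gamma\tau}-1)<1/\gamma$. The inequality $\omega\mu>1$ is equivalent to $(e^{\gamma\tau}-1)/(\gamma\tau)>e^{\gamma T_0}$. It holds at $\tau=2T_0$ because $\sinh y>y$. Fix $Z_0>0$ small enough that it holds at $\tau=t_{Z_0}$, and put $z=Z_0/2$. By (6), at $s=0$,
$$B_1'(s)<0<\big(e^{\alpha s}B_1(s)\big)'.\tag{9}$$

For small $\ell>0$, define $Z$ near $Z_0$ by $N_Z(\tau+\ell)=N_Z(\tau)$. Such a $Z$ exists and tends to $Z_0$, by the implicit function theorem applied to $\int_0^1N_Z'(\tau+y\ell)\,dy$. The derivative of this integral in $Z$ at $(Z,\ell)=(Z_0,0)$ is $-K''(\tau+Z_0)\ne0$. Set
$$r_1=t_z-\tau-\ell,\qquad r_2=\ell,\qquad r_3=Z-z-r_1-r_2.$$
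By (4), $t_z>\tau$. Also, $r_3-r_1-r_2$ tends to $2(t_{Z_0}+Z_0/2)-2(t_z+z/2)>0$. For small $\ell$ we thus have $r_2<r_1$, $r_1+r_2<r_3$, and $\ell<\tau$.

With $L>\tau+\ell$ and $w,\eta>0$ to be chosen, the package is as follows.

| Activities | Utility | Durations |
|---|---|---|
| Peak, $E$, $Y$ | $1$ | $\tau,\ \ell,\ L$ |
| $R_1,R_2,R_3$ | $1-w$ | $r_1,\ r_2-hA,\ r_3+O(h^2)$ |
| Short activities | $1-w$ | $ha_1,\dots,ha_k$ |
| $D$ | $1-w-\eta$ | $z$ |

Call the activities in the first row *high* and the others *low*. Let $\kappa=\eta\kappa_z$, and let $Z_h$ be the total low duration. Choose the $O(h^2)$ term so that
$$w\big[N_{Z_h}(\tau)-N_{Z_h}(\tau+\ell)\big]=\kappa h^2/8.\tag{10}$$
This is possible because the bracket vanishes at $Z$ and has derivative $K'(\tau+\ell+Z)-K'(\tau+Z)>0$ there.

**Utilities.** At $h=0$, put
$$W=w(1-e^{-\alpha Z}),\quad V=\eta(1-e^{-\alpha z})e^{-\alpha(t_z-\tau)},\quad J=e^{-\alpha(T-\tau)},\quad g=\alpha VB_1(0).$$
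We require
$$\Gamma:=(W+V+J)B_1(0)=\big(W+e^{\alpha\ell}(V+J)\big)B_1(\ell),\qquad \frac{g^2}\kappa=\Gamma\big(q(\ell)-q(0)\big).\tag{11}$$
The first equation says $W=m(V+J)$, where
$$m=\frac{e^{\alpha\ell}B_1(\ell)-B_1(0)}{B_1(0)-B_1(\ell)}.$$
By (9), $m$ has a finite positive limit as $\ell\to0$. Moreover, $g^2/\kappa=CV$ for a constant $C>0$ that depends only on $\alpha,\omega,\tau,z$. The second equation therefore says $V=\theta(V+J)$, where
$$\theta=(1+m)B_1(0)\big(q(\ell)-q(0)\big)/C.$$
Fix $\ell$ small enough that $0<\theta<1$. Then (11) has a positive solution $(w,\eta)$ proportional to $J$. Fix $L$ large enough that $w+\eta<1$.

**Candidates.** Let $M$ be the set of lags covered by low activities, and let $t_D$ be the lag of $D$. Then
$$S_0=K(T)-w\int_MK'+\eta N_z(t_D).$$
Take $h=0$. By Lemma 2, the middle term can be maximal only if $M$ is an interval. Its lag is then $0$, $\ell$, $\tau$, $\tau+\ell$, or at least $L$. By unimodality, exactly $\tau$ and $\tau+\ell$ are best. The last term is maximal exactly when $t_D=t_z$. The orders attaining both maxima, and hence the maximizers of $S_0$, are
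$$(\{E,Y\},R_3,D,\{R_1,R_2\},\text{peak})\quad\text{and}\quad(Y,\{R_2,R_3\},D,R_1,\{\text{peak},E\}),$$
where braces allow either order.

For small $h>0$, the set $M$ is still an interval in any optimal schedule. Otherwise some high activity has a short activity next to it, on the side away from $D$. That high activity lies wholly on one side of lag $2T_0$, and swapping the two moves it farther from $2T_0$. By (5), $S_0$ gains $\Omega(h)$. Both $c$ and $s$ change by $O(h)$, so $cB(s)$ changes by only $O(h^2)$, a contradiction.

In the second order, the peak precedes $E$, since $e^{\alpha\ell}B(\ell)>B(0)$ for small $\varepsilon$. A short activity placed after $D$ would push $t_D$ above $t_z$, reducing both $S_0$ and $c$. This leaves an interior-peak schedule $\bar\pi$. By (2),
$$S(\bar\pi)=K(T)+wN_{Z_h}(\tau+\ell)+\eta N_z(t_z)+\big(W+e^{\alpha\ell}(V+J)\big)B(\ell)+O(h^3).$$
In the first order, let the short activities before $D$ have total duration $h\sigma$. Then
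$$S(\pi_\sigma)=K(T)+wN_{Z_h}(\tau)+\eta N_z(t_z-h\sigma)+\big(W+Ve^{\alpha h\sigma}+J\big)B(0)+O(h^3).$$
Subtracting and expanding, with (10) and (11), gives (8).

#### Case (ii): $\alpha>\omega$

**Package.** Take $z$ small and $0<\tau\le z^{3/2}$. Activity $D$ has duration $z$ and utility $1-\eta$, with $\eta>0$. All other activities have utility 1. They are the peak, the short activities, $Q_1$ of duration $s_1=t_z-\tau$, and $Q_2$ of duration $\tau+h/2$. Put $\bar s=T-\tau$.

**Candidates.** Now $S_0=K(T)+\eta N_z(t_D)$. Since $2\tau<t_z$, the main activities after $D$ must be either $\{Q_1,Q_2\}$ or $\{Q_1,\text{peak}\}$. The function
$$e^{\alpha s}B(s)=e^{-\alpha\tau}\int_s^{s+\tau}e^{(\alpha-\omega)t}(e^{\varepsilon t}-1)\,dt$$
is strictly increasing. By (2), the peak therefore comes first within its run of activities of utility 1.

In the first alternative, the peak opens the package, and the best lag for $D$ is $t_z+h/2$. In the second, the peak directly follows $D$, and short activities of some total duration $h\sigma$ come after it. Thus
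$$S(\bar\pi)=K(T)+\eta N_z(t_z+h/2)+B(\bar s),$$
$$S(\pi_\sigma)=K(T)+\eta N_z(t_z+h\sigma)+c(s_1+h\sigma)B(s_1+h\sigma),$$
where $c(s)=e^{-\alpha(\bar s-s)}+\eta(1-e^{-\alpha z})$.

**Tuning.** For each $h$, choose $\eta$ so that $c(s_1)B_1(s_1)=B_1(\bar s)$. This $\eta$ is smooth in $h$. At $h=0$, define $\Gamma=B_1(\bar s)$, $\kappa=\eta\kappa_z$, and $g=(cB_1)'(s_1)$. Expansion gives (8), provided that at $h=0$
$$g^2/\kappa=\Gamma\big(q(\bar s)-q(s_1)\big).\tag{12}$$

As $z\to0$, we have $\bar s-s_1=z+\tau\sim z$. Uniformly over $0<\tau\le z^{3/2}$, (3) and (6) give
$$\eta\to\eta_0:=\frac{\alpha-\omega+1/(2T_0)}\alpha>0,\qquad \frac g\Gamma\to\alpha\eta_0,$$
$$\Gamma=\Theta(\tau),\qquad\kappa_z=\Theta(z),\qquad q(\bar s)-q(s_1)\sim z.$$
The ratio of the left side of (12) to the right side is therefore $\Theta(\tau/z^2)$. For small fixed $z$, it exceeds 1 at $\tau=z^{3/2}$ and tends to 0 with $\tau$. By continuity, some $\tau$ satisfies (12).

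Finally, $\eta_0<1$ exactly when $2\omega T_0>1$. With $r=\alpha/\omega$, we have $2\omega T_0=2\ln r/(r-1)$. This decreases in $r$ and exceeds 1 at $r=3.5$. So $D$ has positive utility if $\alpha\le3.5\omega$ and $z$ is small. ∎

### A.4. Proofs of Corollary 1 and Proposition 3

*Corollary 1.* Let the $a_i$ consist of $2m+1$ and any chosen subset of $\{m+1,\dots,2m\}$. The subset sums in $\{m+1,\dots,2m\}$ are exactly the chosen numbers. Apply Proposition 2 at these values of $j$. ∎

*Proposition 3(i).* Take $k=n-7$ and $a_i=2^i$. Among $j=1,\dots,2^{k+1}-2$, the subset sums are exactly the even numbers. The counts follow from Proposition 2.

*Part (ii).* The order of the post-peak activities enters (1) only through $\int_0^suK'$. We may thus fix one best order for each post-peak set, independently of $x$. By Lemma 2 and (7), the pre-peak order is U-shaped. Assigning each nonpeak activity to the falling arm, the rising arm, or the post-peak set gives at most $3^{n-1}$ candidate value functions.

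By Lemma 1, two distinct candidates agree at no more than two rates. The upper envelope of $m$ continuous functions with this property has at most $2m-1$ pieces (Sharir and Agarwal 1995, chapter 1). This bounds the number of reversals.

An optimal schedule ending with the peak has one of at most $2^{n-2}$ utility profiles: fix a lowest activity and assign each other nonpeak activity to an arm. By Lemma 1, each such schedule is optimal on an intersection of intervals, which is an interval. This bounds the components of $\mathcal L$.

The complement of $\mathcal F$ is the set where some candidate strictly beats the best schedule starting with the peak. By Lemma 1, it is a union of at most $3^{n-1}$ intervals. Removing $\mathcal L$ adds at most $2^{n-2}$ components.

*Part (iii).* Each $S(\pi;\cdot)$ is convex, and $m_i=-\partial_xS(\pi_i;x_i)$ lies in $(0,U\tau T]$. Put $d_i=x_i-x_{i-1}$. Convexity and the optimality of $\pi_{i-1}$ give
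$$S(\pi_{i-1};x_i)+m_{i-1}d_i\ \ge\ S(\pi_{i-1};x_{i-1})\ \ge\ S(\pi_i;x_{i-1})\ \ge\ S(\pi_i;x_i)+m_id_i.$$
Hence $\delta\le d_i(m_{i-1}-m_i)$. Take square roots, sum over $i$, and apply the Cauchy–Schwarz inequality. ∎

### A.5. Proof of Proposition 4

**Upper bound.** Fix the peak's slot. The other activities are best assigned by sorting the slot weights. These weights are affine in the single quantity $B(s)$, which is monotone in $x$. Their order therefore changes at most $\binom{n-1}2$ times. There are at most $n\big(\binom{n-1}2+1\big)$ candidates in all, and the envelope bound in A.4 gives fewer than $n^3$ pieces.

**Two locations.** Assume $\alpha<\omega<\sqrt e\,\alpha$, so that $2T_0<1/\gamma$. Define
$$\psi(t)=\ln t-\gamma t,\qquad G(z)=\psi(t_z+z)-\psi(t_z).$$
The function $G$ tends to 0 as $z\to0$, is positive for small $z$, and tends to $-\infty$ as $z\to\infty$. Let $z^*$ maximize it, and put $t^*=t_{z^*}$. Then $\lambda_1=\psi'(t^*)>0$. From $G'(z^*)=0$ and (4), we also get $\lambda_2=-\psi'(t^*+z^*)>0$. By (4), there is $\beta<1$ such that, near $z^*$, the point $t_z$ moves at most $\beta$ times as fast as $t_z+z$. Put $\zeta=(1-\beta)\lambda_1/3$.

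**Slots.** Fix $T>t^*+z^*$, to be taken large, and let $\tau=T/n$. Slot $j$ covers the lags $[j\tau,(j+1)\tau]$ and has weight $-N_\tau(j\tau)$ in $S_0$. Comparing the coefficients of the two exponentials shows that this weight is a fixed positive multiple of $K'(y_j)$, where $y_j=j\tau+2T_0-t_\tau$. Hence the slots in
$$M(z)=\{j:t_z<y_j<t_z+z\}$$
have strictly smaller weights than all other slots. These sets grow with $z$. Evaluate $\mu$ and $B_1$ at $x=\omega$. Both $\mu$ and $2T_0-t_\tau$ equal $\tau/2+O(\tau^2)$, so $j\tau+\mu=y_j+O(\tau^2)$.

Let $z_0=z^*/2$. Suppose for now that the slots in $M(z_0)$ have utility $1-\eta$ and the others have utility 1. Call a slot *late* if it follows $M(z_0)$ and *early* if it precedes it. Its *score* is $\ln(cB_1(j\tau))$, computed with the peak in that slot. By (2) and (6), up to a common constant, the score is $\psi(j\tau+\mu)$ for an early slot and $\psi(j\tau+\mu)+\Lambda$ for a late one. Here
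$$\Lambda=\ln(1+\eta\chi e^{\alpha T}),$$
and $\chi$ is the integral of $\alpha e^{-\alpha t}$ over the slots in $M(z_0)$.

Choose $\eta>0$ so that $\Lambda=G(z^*)+\zeta\tau$. As $n\to\infty$, $\chi$ has a positive limit independent of $T$. We may therefore fix $T$ so that $\eta<1/2$ for all large $n$.

**Alternation.** Restrict $z$ to an interval around $z^*$ of length $\Theta(\sqrt\tau)$ on which $G(z^*)-G(z)\le\zeta\tau$. Since $\psi$ is concave and $\lambda_1,\lambda_2>0$, the best late and early slots outside $M(z)$ are the two adjacent to it. Write their values of $y_j$ as $t_z-d_1$ and $t_z+z+d_2$, with $d_1,d_2\in[0,\tau)$. Uniformly in $z$, the late score minus the early score is
$$\zeta\tau+\big(G(z^*)-G(z)\big)-\lambda_1d_1+\lambda_2d_2+o(\tau).\tag{13}$$

This is positive whenever $d_1=0$. From such a point, increase $z$ until $d_2$ next equals 0. The upper end $t_z+z$ rises by at most $\tau$, so $t_z$ falls by a positive amount of at most $\beta\tau$. Then $d_1\ge(1-\beta)\tau$, and (13) is at most $-\zeta\tau+o(\tau)<0$.

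Over the whole interval, $d_1$ vanishes $\Theta(\sqrt n)$ times. We obtain $z_0<z_1<\dots<z_m$, with $m=\Omega(\sqrt n)$, such that for $l=1,\dots,m$ the best slot outside $M(z_l)$ is alternately late and early.

**Utilities.** Fix $n$ and take $\delta>0$ small. Start with all utilities equal to 1. Subtract $\eta$ from activities $1,\dots,|M(z_0)|$, and call this layer 0. For $l=1,\dots,m$, subtract a further $\delta^{2l-1}$ from activities $1,\dots,|M(z_l)|$, and call this layer $l$. The contribution of layer $l$ to $S_0$ is maximal exactly when its activities occupy $M(z_l)$. The sets are nested, so all layers can be placed optimally at once.

Take $\varepsilon=\delta^{2l}$. Misplacing any of layers $0,\dots,l$ costs $\Omega(\delta^{2l-1})$, whereas $cB(s)=O(\delta^{2l})$. Every optimal schedule therefore places these layers correctly. Subject to that, the peak can take any slot outside $M(z_l)$, and
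$$S=\text{constant}+\delta^{2l}e^{\text{score}}+O(\delta^{2l+1}).$$
So the peak takes the slot of highest score. As $l$ runs from 1 to $m$, its lag alternates between $t^*+o(1)$ and $t^*+z^*+o(1)$. ∎

### A.6. Proof of Proposition 5

We reduce from Subset Sum (Karp 1972): given positive integers $a_1,\dots,a_k$ with total $A$ and a positive target $a\le A$, decide whether $a\in\Sigma$. All constants below depend only on the three rates.

**Nonpeak activities.** Put $z=1$. Fix a rational $\ell\in(0,T_0)$ so small that $N_Z(\ell)<0$, where $Z=z+t_z-\ell$. Let $L>2T_0$ be a large rational constant, and let $h=h_0/A$ for a small rational constant $h_0$.

| Activities | Utility | Durations |
|---|---|---|
| $E$, $Y$ | $1$ | $\ell,\ L$ |
| $R$ | $1-w$ | $t_z-\ell-ha$ |
| Short activities | $1-w$ | $ha_1,\dots,ha_k$ |
| $D$ | $1-w-\eta$ | $z$ |

The total low duration is $Z_h=Z+h(A-a)$. Define $w,\eta$ by $w+\eta=1/2$ and
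$$w\big[N_{Z_h}(L)-N_{Z_h}(\ell)\big]=\eta\big[N_z(t_z)-N_z(L)-\kappa_zh^2/4\big].\tag{14}$$
At $h=0$, both brackets are positive and have positive limits as $L\to\infty$. The same is therefore true of $w$ and $\eta$.

Consider $S_0$ for these activities alone. At $h=0$, Lemma 2 shows that the low activities are consecutive in a best order, with lag $0$, $\ell$, $L$, or $L+\ell$. By unimodality and (14), exactly two orders are best: the *near* order $(Y,D,R,E)$ and the *far* order $(E,R,D,Y)$. For small $h_0$, any other order of the main activities loses a constant.

Within either order, separating a short activity from $D$ by a high activity loses $\Omega(h)$, by the swap used in A.3. For $Y$ in the far order, the required sign in (5) follows from $K'(L)<K'(0)$. By (14), the best near value minus the best far value is then
$$\eta\Big[\kappa_zh^2/4+\max_{\sigma\in\Sigma}N_z\big(t_z+h(\sigma-a)\big)-N_z(t_z)\Big].$$
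This equals $\eta\kappa_zh^2/4$ if $a\in\Sigma$. Otherwise it is at most $-\eta\kappa_zh^2/8$, by unimodality and expansion at $t_z\pm h$. Hence there is a constant $\theta>0$ with the following property. Every order within $\theta h^2$ of the best has consecutive low activities, and it is near if $a\in\Sigma$ and far otherwise.

**The peak.** Give the peak utility $1+\zeta$ and duration $\tau$. Fix an order of the other activities, with profile $u$ and length $T'$. By (1), inserting the peak at lag $s$ instead of lag 0 changes $S$ by $\tau P(s)+O(\tau^2)$, where
$$P(s)=\zeta\big(K'(s)-1\big)+\int_0^s(1-u(t))K''(t)\,dt+c\,\big(e^{-xs}-e^{-\omega s}\big).$$

Take $h=0$ and let $L\to\infty$. In the near order,
$$P(\ell)\ge-\zeta+w(1-e^{-\alpha Z})(e^{-x\ell}-e^{-\omega\ell}),\qquad P(T')=-\zeta-wN_Z'(\ell)+o(1),$$
and $N_Z'(\ell)>0$. In the far order, every insertion point other than 0 has $s\ge L$, so $P(s)=-\zeta+o(1)$.

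Choose a small rational $\zeta>0$, then $L$ large, and then $h_0$ small. In a near order, $P(\ell)$ is then positive and $P(T')$ is negative. In a far order, $P$ is negative at every insertion point other than 0. All these values are bounded away from zero.

Finally, let $\tau=\tau_0h^2$ for a small rational constant $\tau_0$. Inserting the peak changes the value of any order by $O(\tau)$. Thus every schedule within $\tau$ of optimal orders the nonpeak activities within $\theta h^2$ of their best value. If $a\in\Sigma$, the best interior-peak schedule therefore beats every schedule with the peak at an endpoint by $\Omega(\tau)$. If $a\notin\Sigma$, a schedule ending with the peak beats every interior-peak schedule by $\Omega(\tau)$.

These gaps are $\Omega(A^{-2})$. They survive rounding $w$, $\eta$, and $t_z$ to $O(\log A)$ bits, which takes polynomial time. ∎
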